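# Noncommuting Weight Matrices Make the Approximate Method of Multipliers Diameter-Optimal for Smooth Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximate Method of Multipliers (AMM) of Wu and Lu uses one weight matrix $H$ in its penalty and another, $\tilde H$, in its dual update. This paper determines what the second matrix is worth for time-invariant designs with diagonal step-sizes. The local functions are smooth and convex, and only their sum needs to grow quadratically, with condition number $\kappa\ge2$. On every connected graph of diameter $D$, we construct weights whose linear rate has time constant $O(D\sqrt\kappa)$ with proximal steps and $O(D\sqrt\kappa+\kappa)$ with gradient steps. In the worst case over the local smoothness constants, both orders are optimal among one-hop designs, the latter under the usual step-size condition. We then exhibit trees on which every one-hop or two-hop design whose step-size-scaled matrices commute has time constant $\Omega(D^2/\log^2D)$, provided the prefactor of the rate is polynomial in the network size. This covers the standard forms of EXTRA and decentralized ADMM, however their weights are chosen. On the same trees, for $\kappa=2$ and such prefactors, the best time constant of one-hop designs with $\tilde H\preceq H\preceq\gamma\tilde H$ is $D+D^2/\gamma$ up to logarithmic factors.

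## I. Introduction

We study the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=\sum_{i=1}^N f_i(x)\tag{1}$$

over a connected undirected graph $\mathcal G$ with node set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and diameter $D$. Node $i$ knows only the smooth convex function $f_i$ and talks only to its neighbors. Curvature is required of $F$ but not of any individual $f_i$. This is the situation in estimation or learning when no node has enough data to identify the solution.

Wu and Lu [1] showed that many methods for (1), including [2]–[10], are instances of one Approximate Method of Multipliers (AMM). They proved linear convergence when $F$ is locally restricted strongly convex. Their bound with explicit dependence on the problem and the network needs more, namely that every $f_i$ be restricted strongly convex, with condition number $\kappa_f$. The time constant (the number of iterations per constant-factor reduction of the error) is then $O(\kappa_f\sqrt\chi+\chi)$, where $1/\chi$ is the spectral gap.

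Sharper results exist for particular instances. For strongly convex $f_i$, EXTRA has time constant $O(\kappa_f+\chi)$ [11], and exact worst-case rates of gradient tracking are given in [12]. Linear convergence of EXTRA under curvature conditions on the sum is shown in [2], [13]. For ADMM, edge weights are optimized in [14], and square-root speed-ups on quadratic averaging problems are studied in [15]. Outside AMM, Scaman et al. [16] proved that a communication time constant of order $D\sqrt\kappa$ is necessary, with $\kappa$ a global condition number. They attained it by running Nesterov's method at a master node. Momentum combined with inner consensus loops also handles strongly convex sums [17].

AMM has no explicit momentum and no inner loop. It does have two weight matrices, $H$ for the penalty and $\tilde H$ for the dual update. This freedom is already present in EXTRA [2], but the explicit linear rate and the experiments in [1] take $H=\tilde H$. To our knowledge, no gain in the order of complexity has been shown to require it. We prove the following for time-invariant designs with diagonal step-sizes, assuming only quadratic growth of $F$.

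i) On every graph, explicit matrices $H,\tilde H$ give time constant $O(D\sqrt\kappa)$ with proximal steps and $O(D\sqrt\kappa+\kappa)$ with gradient steps. Each iteration uses one exchange of one vector between neighbors (Theorem 2). On a path with bounded condition number this is $O(N)$, whereas the bounds of [1], [11] are of order $N^2$. Proposition 1 gives matching worst-case lower bounds.

ii) On certain trees with $N=\Theta(D^3)$, tuning weights and step-sizes cannot replace the second matrix. For one-hop or two-hop designs whose rate has a polynomial prefactor, commuting matrices force a time constant $\Omega(D^2/\log^2D)$. Matrices with $H\preceq\gamma\tilde H$ force $\Omega(D^2/(\gamma\log^3D))$ (Theorem 3). For $\kappa=2$, the construction in i) attains the resulting trade-off up to logarithms (Corollary 1).

Several ingredients are borrowed. Weights accumulated over subtrees are used in [18] for quadratic problems on trees and in [19] for fast Markov chains. Monotonicity of the ADMM residual is shown in [20], and the augmented Lagrangian serves as a potential in [21]. Our Chebyshev argument is in the spirit of [22], and Proposition 1(a) adapts the proof of [16]. The new elements are the periodic mismatch between $H$ and $\tilde H$, the matrix inequality that converts it into a rate, and the lower bound over all weights.

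Section II presents the designs, and Section III relates them to existing algorithms. Sections IV and V contain the upper and lower bounds. Section VI concludes, and the Appendix contains the proofs.

**Notation and Definition:** We write $\mathbf x=(x_1^T,\dots,x_N^T)^T$ and $f(\mathbf x)=\sum_if_i(x_i)$. The consensus subspace is $S=\{\mathbf x:x_1=\dots=x_N\}$. An $N\times N$ matrix acts on $\mathbb R^{Nd}$ through its Kronecker product with $I_d$. For $Q\succeq O$, we write $\|\mathbf x\|_Q^2=\mathbf x^TQ\mathbf x$, and $Q^\dagger$ is the pseudoinverse. Logarithms are natural.

## II. Approximate Method of Multipliers and a Two-Matrix Design

**Assumption 1.** Each $f_i$ is convex and $M_i$-smooth, with $M_i>0$. There are $x^\star\in\mathbb R^d$ and $m>0$ such that $F(x)-F(x^\star)\ge\frac m2\|x-x^\star\|^2$ for all $x$.

Restricted strong convexity of $F$ with parameter $m$ implies this growth condition, by integration along segments. Remark 1 treats the local version used in [1]. Define

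$$\Lambda=\operatorname{diag}(M_1,\dots,M_N),\qquad \kappa=\frac1m\sum_iM_i\ge1,$$

and let $\mathbf x^\star\in S$ consist of $N$ copies of $x^\star$.

### A. Time-Invariant Designs

A *design* consists of $N\times N$ matrices $B,H,\tilde H$ and a number $\sigma\in\{0,1\}$. It may depend on $\mathcal G$, $\Lambda$ and $m$, but not otherwise on the $f_i$. Starting from $\mathbf x^0\in S$ and $\mathbf q^0=\mathbf 0$, it generates

$$\begin{aligned}
\mathbf x^{k+1}&=\mathbf x^k-B^{-1}\big(\nabla f(\mathbf x^{k+\sigma})+H\mathbf x^k+\mathbf q^k\big),\\
\mathbf q^{k+1}&=\mathbf q^k+\tilde H\mathbf x^{k+1}.
\end{aligned}\tag{2}$$

**Assumption 2.** $B=\operatorname{diag}(\beta_1,\dots,\beta_N)\succ O$. The matrices $H,\tilde H$ are symmetric with null space $\operatorname{span}(\mathbf 1)$, and $O\preceq\tilde H\preceq H\preceq B$.

Assumption 2 is in force throughout, and we put $A=B-H$.

For $\sigma=0$ (gradient steps), (2) is AMM with surrogate $\frac12\|\mathbf x-\mathbf x^k\|_A^2+\langle\nabla f(\mathbf x^k),\mathbf x\rangle$. For $\sigma=1$ (proximal steps), it is the same method with $f_i$ placed in the proximal part of the objective. The penalty parameter of [1] is absorbed into $H$ and $\tilde H$.

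A design is *$r$-hop* if $H_{ij}=\tilde H_{ij}=0$ whenever $i$ and $j$ are more than $r$ edges apart. One-hop designs are instances of the distributed method DAMM of [1].

For $C,T\ge1$, a design is *$(C,T)$-convergent* if

$$\|\mathbf x^k-\mathbf x^\star\|_\Lambda\le Ce^{-k/T}\Delta_0,\qquad \Delta_0^2:=\|\mathbf x^0-\mathbf x^\star\|_\Lambda^2+\kappa\|\nabla f(\mathbf x^\star)\|_{\Lambda^{-1}}^2,\tag{3}$$

for all $k\ge0$, all $d$, all $\mathbf x^0\in S$, and all problems satisfying Assumption 1 with the given $\Lambda$ and $m$. We call $T$ the *time constant*. Relative accuracy $\epsilon$ is reached within $\lceil T\log(C/\epsilon)\rceil$ iterations.

### B. The Two-Matrix Design

Let

$$\tau_0=D\sqrt\kappa+(1-\sigma)\kappa,$$

and fix an integer $b$ with $1\le b\le\sqrt{\tau_0}$. Take a shortest-path spanning tree with any root $o$. For $v\ne o$, let $v'$ be the parent of $v$. Call $v$ and its edge $\{v,v'\}$ *marked* if the depth of $v$ is a multiple of $b$. Set

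$$w_v=\kappa^{-1/2}\!\!\sum_{i\text{ in the subtree of }v}\!\!M_i,\qquad \omega_v=\begin{cases}b,&v\text{ marked},\\1,&\text{otherwise}.\end{cases}$$

The design is defined by

$$\begin{gathered}
\|\mathbf x\|_H^2=\sum_{v\ne o}\omega_vw_v\|x_v-x_{v'}\|^2,\qquad
\|\mathbf x\|_{\tilde H}^2=\sum_{v\ne o}\frac{w_v}{\omega_v}\|x_v-x_{v'}\|^2,\\
B=4H_{\rm d}+4\kappa^{-\sigma/2}\Lambda,
\end{gathered}\tag{4}$$

where $H_{\rm d}$ is the diagonal part of $H$. Thus, on every $b$th level, the penalty is strengthened and the dual step is weakened. The design is one-hop, and $\tilde H\preceq H\preceq b^2\tilde H$. Since $H\preceq2H_{\rm d}$, Assumption 2 holds.

For motivation, subtract two consecutive primal updates:

$$B(\mathbf x^{k+1}-2\mathbf x^k+\mathbf x^{k-1})+H(\mathbf x^k-\mathbf x^{k-1})+\tilde H\mathbf x^k=\nabla f(\mathbf x^{k-1+\sigma})-\nabla f(\mathbf x^{k+\sigma}).\tag{5}$$

This is a mechanical system with mass $B$, damping $H$ and stiffness $\tilde H$. Where the $f_i$ are linear, $H$ is the only source of damping. If $H=\tilde H$, an oscillation of frequency $1/D$ in such a region decays at a rate of about $1/D^2$. A marked edge is a strong damper beside a weak spring, and spacing these edges about $\sqrt D$ apart raises the rate to about $1/D$.

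## III. Existing Algorithms as Commuting Designs

We call a design *commuting* if

$$HB^{-1}\tilde H=\tilde HB^{-1}H.\tag{6}$$

In mechanics, (6) is the condition for classical damping [23]. The identifications in [1, Sec. III] give the following examples.

1) *Equal matrices.* We have $H=\tilde H$ for EXTRA with the usual choice $\tilde W=(I+W)/2$ [2], for D-FBBS and ID-FBBS [3], for DPGA [4], and for the ADMMs of [5] and [6]. The last is two-hop, and the others are one-hop.

2) *Polynomials of one matrix.* In DIGing with a symmetric mixing matrix $W\succeq O$ [7], and in the method of [8], $B$ is a multiple of the identity. Both $H$ and $\tilde H$ are polynomials of degree at most two in a single one-hop matrix.

3) *Second-order methods.* On quadratic problems, DQM [9] and ESOM-0 [10] coincide with (2) for $\sigma=1$ and $H=\tilde H$. Our lower bounds use only quadratic problems, so they apply to these methods as well.

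## IV. Convergence Analysis

### A. Convergence under Matrix Conditions

**Assumption 3.** $B\succeq2H$ and $B\succeq4(1-\sigma)\Lambda$. In addition, for some $\tau,\theta\ge1$:

(a) $\sum_i\beta_i\le\tau m$ and $\Lambda\preceq\tau B$.

(b) Every $\mathbf x$ can be written as $\mathbf c+\mathbf e$ with $\mathbf c\in S$, $\|\mathbf e\|_\Lambda^2\le\tau\|\mathbf x\|_{\tilde H}^2$ and $\|\mathbf e\|_B^2\le\tau^2\|\mathbf x\|_{\tilde H}^2$.

(c) $H\preceq\tau\tilde H$.

(d) $\tilde H\preceq\frac\theta\tau H+\tau\tilde H(B+\Lambda)^{-1}\tilde H$.

Condition (d) is where the second matrix matters. It requires every disagreement among the nodes either to be heavily penalized or to cause a large dual step.

For the analysis, translate $x^\star$ to $0$, subtract from $f$ its linearization at $\mathbf x^\star$, and replace $\mathbf q^k$ by $\mathbf q^k+\nabla f(\mathbf x^\star)$. This preserves (2). Afterwards $f\ge0$, $f(\mathbf 0)=0$, $\nabla f(\mathbf 0)=\mathbf 0$ and $\mathbf q^k\in S^\perp$. Also, $\Delta_0^2=\|\mathbf x^0\|_\Lambda^2+\kappa\|\mathbf q^0\|_{\Lambda^{-1}}^2$.

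With $\mathbf p^k=\mathbf x^{k+1}-\mathbf x^k$, define the error, the residual and the augmented Lagrangian by

$$\begin{aligned}
E_k&=\|\mathbf x^k\|_A^2+\|\mathbf q^k\|_{\tilde H^\dagger}^2,\\
R_k&=\|\mathbf p^k\|_A^2+\|\mathbf x^{k+1}\|_{\tilde H}^2,\\
L_k&=f(\mathbf x^k)+\langle\mathbf q^k,\mathbf x^k\rangle+\tfrac12\|\mathbf x^k\|_H^2.
\end{aligned}$$

We combine them in the potential $\Phi_k=2L_k+\frac{3\theta}\tau E_k+6\tau R_k$.

**Lemma 1.** Under Assumptions 1–3, for all $k\ge0$,

$$R_k\le2(E_k-E_{k+1}),\qquad R_k\le\Phi_k-\Phi_{k+1}.$$

*Proof:* See Appendix A.

**Lemma 2.** Under Assumptions 1–3, for all $k\ge0$,

$$\|\mathbf x^k\|_\Lambda^2\le49\kappa\tau R_k,\qquad E_k\le98\tau^2R_k,\qquad|L_k|\le29\tau R_k.$$

*Proof:* See Appendix B.

**Theorem 1.** Every design satisfying Assumptions 2 and 3 is $(10\tau,\,720\theta\tau)$-convergent.

*Proof:* Let $Z_k=\sum_{j\ge k}R_j$. Lemma 1 gives $Z_0\le2E_0$, so $R_k\to0$. Lemma 2 gives $|\Phi_k|\le360\theta\tau R_k$, so $\Phi_k\to0$. Summing the second inequality of Lemma 1 yields

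$$Z_k\le\Phi_k\le360\theta\tau(Z_k-Z_{k+1}).$$

Hence $R_k\le Z_k\le2E_0e^{-k/(360\theta\tau)}$.

Since $\mathbf x^0\in S$, Assumption 3(a) gives $\|\mathbf x^0\|_A^2\le\tau\|\mathbf x^0\|_\Lambda^2/\kappa$. For $\mathbf q\in S^\perp$,

$$\|\mathbf q\|_{\tilde H^\dagger}=\sup\{\langle\mathbf q,\mathbf v\rangle:\|\mathbf v\|_{\tilde H}\le1\},\tag{7}$$

so Assumption 3(b) gives $\|\mathbf q^0\|_{\tilde H^\dagger}^2\le\tau\|\mathbf q^0\|_{\Lambda^{-1}}^2$. Thus $E_0\le\tau\Delta_0^2/\kappa$. Lemma 2 now yields $\|\mathbf x^k\|_\Lambda^2\le98\tau^2\Delta_0^2e^{-k/(360\theta\tau)}$. ∎

### B. Convergence of the Two-Matrix Design

**Lemma 3.** The design (4) satisfies Assumption 3 with $\tau=34\tau_0$ and $\theta=3\tau/b^2$.

*Proof:* See Appendix C.

**Theorem 2.** On every connected graph, and for all $\Lambda$ and $m$ with $\kappa\ge1$, the design (4) is $(C,T)$-convergent with

$$C=340\tau_0,\qquad T=O(\tau_0^2/b^2),$$

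where the implied constant is absolute. In particular, $b=\lfloor\sqrt{\tau_0}\rfloor$ gives

$$T=O(D\sqrt\kappa)\ \text{ if }\sigma=1,\qquad T=O(D\sqrt\kappa+\kappa)\ \text{ if }\sigma=0.$$

*Proof:* Combine Lemma 3 with Theorem 1, and use $\lfloor\sqrt{\tau_0}\rfloor^2\ge\tau_0/4$. ∎

The graph enters $C$ and $T$ only through $D$. The absolute constants are large and have not been optimized.

**Remark 1.** Suppose the growth condition holds with constant $m$ only near $x^\star$, as under local restricted strong convexity. By convexity, it holds on every bounded set with some smaller constant. Lemma 1 does not use growth, so the iterates are bounded and $R_k\to0$. Lemma 2 uses growth only at a point $\mathbf c$ with $\|\mathbf c\|=O(\|\mathbf x^{k+\sigma}\|)$. It therefore applies with a smaller $m$ and a larger $\tau$, which gives $\mathbf x^k\to\mathbf x^\star$. For all large $k$ it then applies with the original constants. So Theorems 1 and 2 keep the same $T$, with a problem-dependent prefactor.

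## V. Lower Bounds

### A. Limits for General Weight Matrices

**Proposition 1.** Let $\kappa\ge2$, and let a design be $(C,T)$-convergent for some $C$.

(a) Suppose the design is one-hop. If two node sets at distance $D_0\ge1$ each carry at least a quarter of $\sum_iM_i$, then $T\ge D_0\sqrt\kappa/4$.

(b) Suppose $\sigma=0$ and $A\succeq\Lambda/2$. Then $T\ge c_0\kappa$ for an absolute constant $c_0>0$.

*Proof:* See Appendix D.

The condition $A\succeq\Lambda/2$ is implied by the step-size conditions of [1]. On any graph, concentrating the $M_i$ on two nodes at distance $D$ gives $D_0=D$. Hence, *on every graph*, Theorem 2 has the optimal order among these designs in the worst case over $\Lambda$. On paths, cycles and square grids, it has the optimal order for equal $M_i$ as well.

### B. Limits for Commuting or Comparable Weight Matrices

For an integer $t\ge2$, build a tree $\mathcal G_t$ as follows. Start from a path on four nodes, called the *bridge*. To each of its two end nodes, attach $2t^2+2$ *legs*, each a path on $2t+1$ new nodes. Then

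$$D=4t+5,\qquad N=(4t^2+4)(2t+1)+4.$$

**Theorem 3.** On $\mathcal G_t$, let $M_i=1$ for all $i$ and let $\kappa\ge2$. Consider any two-hop (in particular, any one-hop) design that satisfies Assumption 2 and is $(C,T)$-convergent.

(a) If the design is commuting, then
$$T\ge\frac{t^2}{\log^2(10N^3C^2)}.$$

(b) If $H\preceq\gamma\tilde H$, then
$$T\ge\frac{t^2}{\gamma\log^3(10N^3C^2)}.$$

*Proof:* See Appendix E.

The theorem allows off-diagonal weights of either sign, node-dependent step-sizes, and designs that break the symmetry of the tree. With Theorem 2, it shows how far apart the two matrices need to be.

**Corollary 1.** On $\mathcal G_t$, let $M_i=1$ and $\kappa=2$, and fix $\sigma$. For $\gamma\ge1$, let $T^\star(\gamma)$ be the infimum of $T$ over all one-hop $(N^3,T)$-convergent designs with $H\preceq\gamma\tilde H$. There are absolute constants $c_1,c_2>0$ such that

$$c_1\Big(D+\frac{D^2}{\gamma\log^3D}\Big)\le T^\star(\gamma)\le c_2\Big(D+\frac{D^2}\gamma\Big).$$

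*Proof:* For the upper bound, take $b=\lfloor\sqrt{\min\{\gamma,\tau_0\}}\rfloor$ in Theorem 2, and note that $340\tau_0\le N^3$. For the lower bound, use Theorem 3(b) and Proposition 1(a). In the latter, take on each side of the bridge the outermost $t+1$ nodes of every leg. These two sets have at least $N/4$ nodes each and are at distance $2t+5$. ∎

The same proof applies to any fixed higher power of $N$ in place of $N^3$, with $c_1$ depending on the power.

## VI. Conclusion

For smooth convex local functions whose sum grows quadratically, a time-invariant AMM with proximal steps attains the communication time constant $O(D\sqrt\kappa)$. Gradient steps add a term of order $\kappa$, which cannot be avoided under the usual step-size condition. In the worst case, and with polynomial prefactors, linear dependence on $D$ requires weight matrices that do not commute and that differ by a factor nearly of order $D$.

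The construction needs a spanning tree and knowledge of $\kappa$ and the $M_i$. The lower bounds do not cover general time-varying surrogates or nondiagonal $B$. Whether these can replace the second matrix remains open, as do the exact logarithmic factors in Theorem 3.

## Appendix

### A. Proof of Lemma 1

Write $\mathcal E(\mathbf x,\mathbf q)=\|\mathbf x\|_A^2+\|\mathbf q\|_{\tilde H^\dagger}^2$. Suppose that $\mathbf q\in S^\perp$ and

$$A(\mathbf x^+-\mathbf x)+H\mathbf x^++\mathbf q+\mathbf g=\mathbf 0,\qquad\mathbf q^+=\mathbf q+\tilde H\mathbf x^+.\tag{8}$$

We have

$$\begin{aligned}
\|\mathbf x^+\|_A^2-\|\mathbf x\|_A^2&=2\langle\mathbf x^+,A(\mathbf x^+-\mathbf x)\rangle-\|\mathbf x^+-\mathbf x\|_A^2,\\
\|\mathbf q^+\|_{\tilde H^\dagger}^2-\|\mathbf q\|_{\tilde H^\dagger}^2&=2\langle\mathbf q,\mathbf x^+\rangle+\|\mathbf x^+\|_{\tilde H}^2.
\end{aligned}$$

Adding these and using (8) gives an identity that needs only Assumption 2:

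$$\mathcal E(\mathbf x,\mathbf q)-\mathcal E(\mathbf x^+,\mathbf q^+)=\|\mathbf x^+\|_{2H-\tilde H}^2+\|\mathbf x^+-\mathbf x\|_A^2+2\langle\mathbf x^+,\mathbf g\rangle.\tag{9}$$

Suppose also that $\langle\mathbf g,\sigma\mathbf x^++(1-\sigma)\mathbf x\rangle\ge\|\mathbf g\|_{\Lambda^{-1}}^2$. Young's inequality then gives

$$2\langle\mathbf x^+,\mathbf g\rangle\ge\|\mathbf g\|_{\Lambda^{-1}}^2-(1-\sigma)\|\mathbf x^+-\mathbf x\|_\Lambda^2.$$

Since $(1-\sigma)\Lambda\preceq B/4\preceq A/2$, the right-hand side of (9) is at least

$$\|\mathbf x^+\|_H^2+\tfrac12\|\mathbf x^+-\mathbf x\|_A^2+\|\mathbf g\|_{\Lambda^{-1}}^2.$$

Put $\mathbf g^k=\nabla f(\mathbf x^{k+\sigma})$. The iterates satisfy (8) with $\mathbf g=\mathbf g^k$. Their differences $(\mathbf p^k,\tilde H\mathbf x^{k+1})$ satisfy (8) with $\mathbf g=\mathbf g^{k+1}-\mathbf g^k$, and $\mathcal E(\mathbf p^k,\tilde H\mathbf x^{k+1})=R_k$. In both cases the condition on $\mathbf g$ follows from cocoercivity of the $\nabla f_i$. Therefore

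$$E_k-E_{k+1}\ge\|\mathbf x^{k+1}\|_H^2+\tfrac12\|\mathbf p^k\|_A^2\ge\tfrac12R_k,\tag{10}$$

$$R_k-R_{k+1}\ge\|\mathbf p^{k+1}\|_H^2+\tfrac12\|\mathbf p^{k+1}-\mathbf p^k\|_A^2+\|\mathbf g^{k+1}-\mathbf g^k\|_{\Lambda^{-1}}^2.\tag{11}$$

Inequality (10) proves the first claim.

For the differences, (8) reads

$$-\tilde H\mathbf x^{k+1}=A(\mathbf p^{k+1}-\mathbf p^k)+H\mathbf p^{k+1}+(\mathbf g^{k+1}-\mathbf g^k).$$

Since $A+H+\Lambda=B+\Lambda$, the Cauchy–Schwarz inequality and (11) give $\langle\mathbf v,\tilde H\mathbf x^{k+1}\rangle^2\le2\|\mathbf v\|_{B+\Lambda}^2(R_k-R_{k+1})$ for every $\mathbf v$. That is,

$$\|\tilde H\mathbf x^{k+1}\|_{(B+\Lambda)^{-1}}^2\le2(R_k-R_{k+1}).$$

By Assumption 3(d) and (10),

$$\|\mathbf x^{k+1}\|_{\tilde H}^2\le\frac\theta\tau(E_k-E_{k+1})+2\tau(R_k-R_{k+1}).\tag{12}$$

Next, smoothness (if $\sigma=0$) or convexity (if $\sigma=1$) gives $f(\mathbf x^{k+1})-f(\mathbf x^k)\le\langle\mathbf g^k,\mathbf p^k\rangle+\frac{1-\sigma}2\|\mathbf p^k\|_\Lambda^2$. Hence

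$$\begin{aligned}
L_{k+1}-L_k&\le\langle\mathbf g^k+\mathbf q^k+H\mathbf x^{k+1},\mathbf p^k\rangle+\tfrac{1-\sigma}2\|\mathbf p^k\|_\Lambda^2+\|\mathbf x^{k+1}\|_{\tilde H}^2\\
&\le-\tfrac12\|\mathbf p^k\|_A^2+\|\mathbf x^{k+1}\|_{\tilde H}^2.
\end{aligned}$$

Thus $R_k\le2(L_k-L_{k+1})+3\|\mathbf x^{k+1}\|_{\tilde H}^2$. Substituting (12) proves the second claim. ∎

### B. Proof of Lemma 2

Write $R=R_k$, $\mathbf p=\mathbf p^k$, $\mathbf y=\mathbf x^{k+\sigma}$ and $\mathbf g=\nabla f(\mathbf y)$, so that

$$B\mathbf p+H\mathbf x^k+\mathbf q^k+\mathbf g=\mathbf 0.\tag{13}$$

From $B\preceq2A$, $\Lambda\preceq\tau B$ and $\tilde H\preceq A$, we obtain

$$\|\mathbf p\|_B^2\le2R,\quad\|\mathbf p\|_\Lambda^2\le2\tau R,\quad\|\mathbf x^k\|_{\tilde H}^2\le2R,\quad\|\mathbf y\|_{\tilde H}^2\le2R.$$

Decompose $\mathbf y=\mathbf c+\mathbf e$ by Assumption 3(b). Then $\|\mathbf e\|_\Lambda^2\le2\tau R$ and $\|\mathbf e\|_B^2\le2\tau^2R$.

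Let $a=\|\mathbf c\|_\Lambda/\sqrt\kappa=\sqrt m\,\|c_1\|$. By Assumption 3(a), $\|\mathbf c\|_B^2\le\tau a^2$. Taking the inner product of (13) with $\mathbf c$ gives

$$\langle\mathbf c,\mathbf g\rangle=-\langle\mathbf c,B\mathbf p\rangle\le a\sqrt{2\tau R}.$$

Quadratic growth, smoothness, and the convexity inequality $f(\mathbf y)\le\langle\mathbf g,\mathbf y\rangle$ yield

$$\frac{a^2}2\le f(\mathbf c)\le f(\mathbf y)-\langle\mathbf g,\mathbf e\rangle+\tfrac12\|\mathbf e\|_\Lambda^2\le\langle\mathbf c,\mathbf g\rangle+\tau R\le\frac{a^2}4+3\tau R.$$

So $a^2\le12\tau R$ and $\langle\mathbf c,\mathbf g\rangle\le5\tau R$. Moreover,

$$\langle\mathbf e,\mathbf g\rangle\le\tau R+\tfrac12\|\mathbf g\|_{\Lambda^{-1}}^2\le\tau R+\tfrac12\langle\mathbf y,\mathbf g\rangle.$$

It follows that $\langle\mathbf y,\mathbf g\rangle\le12\tau R$. The same bound therefore holds for $f(\mathbf y)$ and $\|\mathbf g\|_{\Lambda^{-1}}^2$.

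Since $\mathbf x^k=\mathbf c+\mathbf e-\sigma\mathbf p$ and $\sqrt{12}+2\sqrt2<7$,

$$\|\mathbf x^k\|_\Lambda\le7\sqrt{\kappa\tau R},\qquad\|\mathbf x^k\|_B\le7\tau\sqrt R.$$

In (7), we may subtract from $\mathbf v$ any element of $S$. By Assumption 3(b) and (c), we may thus assume $\|\mathbf v\|_B\le\tau$, $\|\mathbf v\|_\Lambda\le\sqrt\tau$ and $\|\mathbf v\|_H\le\sqrt\tau$. Also, $\|\mathbf x^k\|_H^2\le2\tau R$. Then (13) gives

$$\|\mathbf q^k\|_{\tilde H^\dagger}\le\tau\|\mathbf p\|_B+\sqrt\tau\|\mathbf x^k\|_H+\sqrt\tau\|\mathbf g\|_{\Lambda^{-1}}\le7\tau\sqrt R.$$

Hence $E_k\le98\tau^2R$. Finally,

$$f(\mathbf x^k)\le f(\mathbf y)+\|\mathbf g\|_{\Lambda^{-1}}\|\mathbf p\|_\Lambda+\tfrac12\|\mathbf p\|_\Lambda^2\le18\tau R,$$

so $|L_k|\le(18+7\sqrt2+1)\tau R\le29\tau R$. ∎

### C. Proof of Lemma 3

The inequalities $B\succeq2H$, $B\succeq4(1-\sigma)\Lambda$ and $\Lambda\preceq\tau B$, as well as condition (c), are immediate from (4).

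Let $\Gamma_i$ be the set of nodes other than $o$ on the tree path from $o$ to $i$. At most $D/b$ of them are marked. Thus, for any numbers $z_v$,

$$\sum_{v\in\Gamma_i}\omega_v\le2D,\qquad\sum_{v\ne o}w_vz_v=\kappa^{-1/2}\sum_iM_i\sum_{v\in\Gamma_i}z_v.\tag{14}$$

The second relation lets us prove estimates one path at a time. Note also that

$$\|\mathbf y\|_{H_{\rm d}}^2=\sum_{v\neq o}\omega_vw_v\big(\|y_v\|^2+\|y_{v'}\|^2\big).$$

*Condition (a).* By (14), $\sum_v\omega_vw_v\le2D\sqrt\kappa\,m$. Hence $\sum_i\beta_i\le(16D\sqrt\kappa+4\kappa^{1-\sigma/2})m\le20\tau_0m$.

*Condition (b).* Put $\delta_v=x_v-x_{v'}$ and $e_i=x_i-x_o$. For every node $j$ on the path to $i$, the Cauchy–Schwarz inequality gives $\|e_j\|^2\le2D\sum_{v\in\Gamma_i}\|\delta_v\|^2/\omega_v$. By (14),

$$\|\mathbf e\|_\Lambda^2\le2D\sqrt\kappa\,\|\mathbf x\|_{\tilde H}^2,\qquad\|\mathbf e\|_{H_{\rm d}}^2\le8D^2\|\mathbf x\|_{\tilde H}^2.$$

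These imply (b), because $2D\sqrt\kappa\le\tau$ and $32D^2+8D\sqrt\kappa\le\tau^2$.

*Condition (d).* Write $\|\mathbf x\|_{\tilde H}^2=U+V$, where

$$U=\sum_{v\text{ unmarked}}w_v\|\delta_v\|^2,\qquad V=\sum_{v\text{ marked}}\frac{w_v}b\|\delta_v\|^2\le\frac{\|\mathbf x\|_H^2}{b^2}.$$

Deleting the marked edges splits the tree into components. Let $y_i$ be $x_i$ minus the value of $\mathbf x$ at the top node of the component of $i$. Then $y_v-y_{v'}=\delta_v$ for unmarked $v$, and $y_v=0$ for marked $v$. Consequently,

$$U=\langle\tilde H\mathbf x,\mathbf y\rangle+\sum_{v\text{ marked}}\frac{w_v}b\langle\delta_v,y_{v'}\rangle.\tag{15}$$

On a path from the root, consider a maximal run of unmarked edges, and let $s$ be the sum of $\|\delta_v\|^2$ over the run. The run has fewer than $b$ edges, and $\mathbf y$ vanishes at its top. So $\|y_j\|^2\le\min\{b,D\}s$ at each of its nodes.

In the sum $\sum_{v\in\Gamma_i}\omega_v(\|y_v\|^2+\|y_{v'}\|^2)$, the run contributes at most $2b^2s$. The marked edge following it, if there is one, contributes at most $b^2s$. Summing over runs and using (14), we get

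$$\sum_{v\text{ marked}}\frac{w_v}b\|y_{v'}\|^2\le U,\qquad\|\mathbf y\|_{H_{\rm d}}^2\le3b^2U,\qquad\|\mathbf y\|_\Lambda^2\le D\sqrt\kappa\,U.$$

In particular, $\|\mathbf y\|_{B+\Lambda}^2\le(12b^2+5D\sqrt\kappa)U\le\tau U/2$. Applying the Cauchy–Schwarz inequality to (15) gives

$$\sqrt U\le\sqrt{\tau/2}\,\|\tilde H\mathbf x\|_{(B+\Lambda)^{-1}}+\sqrt V.$$

Therefore $U+V\le\tau\|\tilde H\mathbf x\|_{(B+\Lambda)^{-1}}^2+3\|\mathbf x\|_H^2/b^2$, which is (d). ∎

### D. Proof of Proposition 1

*(a)* Call the two sets $\mathcal V_1,\mathcal V_2$, and let $\bar M_s=\sum_{i\in\mathcal V_s}M_i\ge\kappa m/4$. Denote the coordinates of $x\in\mathbb R^d$ by $x_{[1]},\dots,x_{[d]}$, and put $x_{[0]}=1$. Give every node the function $\frac{M_i}{2\kappa}\|x\|^2$. For $i\in\mathcal V_s$, add

$$\frac{M_i}{\bar M_s}\cdot\frac{\kappa m}{32}\sum_{1\le j\le d,\ j\equiv s\ (\mathrm{mod}\ 2)}(x_{[j]}-x_{[j-1]})^2.$$

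Each of the two terms is $(M_i/2)$-smooth, and $F$ is $m$-strongly convex, so Assumption 1 holds.

Define $\alpha>0$ by $2(\cosh\alpha-1)=16/\kappa$, so that $\alpha\le4/\sqrt\kappa$. The optimality conditions give

$$x^\star_{[j]}=\frac{\cosh(\alpha(d+\frac12-j))}{\cosh(\alpha(d+\frac12))}\in[e^{-\alpha j},1].$$

Starting from $\mathbf x^0=\mathbf 0$, we thus have $\Delta_0=O(\sqrt d)$ as $d\to\infty$.

Each iteration moves information by one edge, and coordinates $j-1$ and $j$ are coupled only in the set $\mathcal V_s$ with $s\equiv j\pmod 2$. By induction on $k$, coordinate $j$ of $x_i^k$ vanishes whenever

$$k\le(j-1)D_0+\min\{\operatorname{dist}(i,\mathcal V_s),D_0\}.$$

At $k=(d-1)D_0$, the last coordinate is therefore zero at all nodes. Then (3) gives $e^{-\alpha d}\le O(\sqrt d)\,e^{-(d-1)D_0/T}$. Letting $d\to\infty$ yields $T\ge D_0/\alpha\ge D_0\sqrt\kappa/4$.

*(b)* Take $d=1$, $\mathbf x^0=\mathbf 1$ and $\nabla f(\mathbf x)=z\Lambda\mathbf x$. Then $\varphi_k(z)=\mathbf 1^T\Lambda\mathbf x^k/\mathbf 1^T\Lambda\mathbf 1$ is a polynomial in $z$ with $\varphi_k(0)=1$. For $z\in[1/\kappa,2/\kappa]$, Assumption 1 holds, so $|\varphi_k(z)|\le Ce^{-k/T}$.

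At $z=0$, the iteration map is nonexpansive in the norm $\mathcal E^{1/2}$ by (9), and so is its complexification. For complex $z$, the map has the additional term $-z(\mathbf v,\tilde H\mathbf v)$, where $\mathbf v=B^{-1}\Lambda\mathbf x$. Since $B\succeq A\succeq\Lambda/2$,

$$\mathcal E(\mathbf v,\tilde H\mathbf v)\le\|\mathbf v\|_B^2\le2\|\mathbf x\|_\Lambda^2\le4\|\mathbf x\|_A^2.$$

Hence $|\varphi_k(z)|\le C'(1+2|z|)^k\le C'e^{4k/\kappa}$ for $|z|\le2/\kappa$, with $C'$ independent of $k$.

Consider the disc $|z|<2/\kappa$ slit along $[1/\kappa,2/\kappa)$. Let $\eta\in(0,1)$ be the harmonic measure of the slit seen from $0$. By scaling, $\eta$ is an absolute constant. The two-constant theorem [24, Sec. 4.3] bounds the subharmonic function $\log|\varphi_k|$ at $0$ by the harmonic-measure average of its boundary bounds:

$$0\le\eta(\log C-k/T)+(1-\eta)(\log C'+4k/\kappa).$$

Letting $k\to\infty$ gives $T\ge\eta\kappa/4$. ∎

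### E. Proof of Theorem 3

We use $d=1$ throughout. Here $\Lambda=I$ and $m=N/\kappa$. Put

$$\Theta=C(T+1),\qquad\ell=\log(10N\Theta^2)\ge6,\qquad\mu=\Big(\frac\ell{4t}\Big)^2,\qquad K=t^2.$$

We prove $T\ge t^2/\ell^2$ in case (a) and $T\ge t^2/(\gamma\ell^3)$ in case (b). This suffices. Indeed, if $T>t^2$ the theorem is trivial, and otherwise $T+1\le N$, so $\ell\le\log(10N^3C^2)$. Since $T\ge1$ and $\gamma\ge1$, we may also assume $\ell\le t$, so that $\mu\le1/16$.

*Step 1: The guarantee limits the step-sizes.* By (3), $\sum_k\|\mathbf x^k-\mathbf x^\star\|\le\Theta\Delta_0$.

First take $f_i(x)=x^2/(2\kappa)$ and $\mathbf x^0=\mathbf 1$. Then $\mathbf 1^TB(\mathbf x^k-\mathbf x^{k+1})=\mathbf 1^T\mathbf x^{k+\sigma}/\kappa$. Summing over $k$ gives $\bar\beta:=\sum_i\beta_i\le N\Theta/\kappa$.

Next let $\mathbf a$ be a unit eigenvector for the smallest positive eigenvalue $\lambda$ of $\tilde H$. Take $f_i(x)=x^2/(2\kappa)-a_ix$ and $\mathbf x^0=\mathbf 0$. Then $x^\star=0$ and $\Delta_0=\sqrt\kappa$. Since $\mathbf x^k\to\mathbf 0$, (2) gives $\mathbf a=\lim_k\mathbf q^k=\tilde H\sum_k\mathbf x^k$. Taking the inner product with $\mathbf a$ yields $1\le\lambda\Theta\sqrt\kappa$.

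Also, $\beta_i\ge\tilde H_{ii}\ge\lambda(1-1/N)\ge\lambda/2$. Altogether,

$$\bar\beta\le\frac{N\Theta}\kappa,\qquad\frac{\bar\beta}\lambda\le N\Theta^2,\qquad\frac{\bar\beta}{\min_i\beta_i}\le\frac{e^\ell}5.\tag{16}$$

*Step 2: There are many slow modes.* The matrix $B^{-1}H$ is self-adjoint in the $B$-inner product, with spectrum in $[0,1]$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalue at most $\mu$. We claim that $\dim\mathcal U\ge4K+4$, the number of legs.

Otherwise, some nonzero vector $\mathbf y$ that is zero on the bridge and equal to a constant $a_j$ on each leg $j$ is $B$-orthogonal to $\mathcal U$. Let $\varphi$ be the Chebyshev polynomial of degree $t$ for the interval $[\mu,1]$, normalized by $\varphi(0)=1$. On that interval,

$$|\varphi|\le2\Big(\frac{1-\sqrt\mu}{1+\sqrt\mu}\Big)^t\le2e^{-\ell/2}.$$

The entry of $\varphi(B^{-1}H)\mathbf y$ at the tip of leg $j$ depends only on nodes within $2t$ edges of the tip. All of these lie on leg $j$. Since $H\mathbf 1=\mathbf 0$, the entry equals $a_j$. Hence

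$$\min_i\beta_i\sum_ja_j^2\le\|\varphi(B^{-1}H)\mathbf y\|_B^2\le4e^{-\ell}\|\mathbf y\|_B^2\le4e^{-\ell}\bar\beta\sum_ja_j^2.$$

This contradicts (16).

*Step 3: A slow trajectory avoids all curvature.* For $\mathbf u\in\mathcal U$, run (2) from $\mathbf x^0=\mathbf q^0=\mathbf 0$ with the gradient replaced by the constant $-B\mathbf u$:

$$B(\mathbf x^{k+1}-\mathbf x^k)+H\mathbf x^k+\mathbf q^k=B\mathbf u,\qquad\mathbf q^{k+1}=\mathbf q^k+\tilde H\mathbf x^{k+1}.\tag{17}$$

The trajectory is linear in $\mathbf u$, and $\mathbf x^1=\mathbf u$.

The middle edge of the bridge splits the nodes into halves $\mathcal V_1,\mathcal V_2$, with coordinate projections $\Pi_1,\Pi_2$. Impose the following $4K+2$ homogeneous linear conditions on $\mathbf u$:

- $\mathbf x^k$ vanishes on the bridge for $1\le k\le K$.
- $\mathbf 1^T\Pi_sB\mathbf u=0$ for $s=1,2$.

By Step 2, some $\mathbf u\in\mathcal U$ with $\|\mathbf u\|_B=1$ satisfies them. Fix this $\mathbf u$.

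For $s\in\{1,2\}$, consider the problem

$$f_i(x)=-\beta_iu_ix\quad(i\in\mathcal V_s),\qquad f_i(x)=x^2/2\quad(i\notin\mathcal V_s).$$

Here $F(x)=Nx^2/4$, so Assumption 1 holds with $x^\star=0$ because $\kappa\ge2$.

If two nodes in different halves are within two edges of each other, both lie on the bridge. So $H\Pi_s\mathbf x^k=\Pi_sH\mathbf x^k$ and $\tilde H\Pi_s\mathbf x^k=\Pi_s\tilde H\mathbf x^k$ for $k\le K$. In addition, $\nabla f(\Pi_s\mathbf x)=-\Pi_sB\mathbf u$ for every $\mathbf x$. Applying $\Pi_s$ to (17) therefore shows that the iterates of the design on this problem, started at $\mathbf 0$, are exactly $\Pi_s\mathbf x^k$ for $k\le K$.

Apply (3) to both problems and add the squares. This gives $\|\mathbf x^k\|^2\le C^2e^{-2k/T}\kappa\|B\mathbf u\|^2$. Since $\|B\mathbf u\|^2\le\bar\beta$, (16) implies

$$\|\mathbf x^k\|_B^2\le C^2\kappa\bar\beta^2e^{-2k/T}\le N^2\Theta^4e^{-2k/T},\qquad0\le k\le K.\tag{18}$$

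*Step 4: Case (a).* By (6), $\mathcal U$ has a $B$-orthonormal basis of common eigenvectors of $B^{-1}H$ and $B^{-1}\tilde H$. Fix one of them, with eigenvalues $\nu\le\mu$ and $\tilde\nu$. By (5), the corresponding coefficient $\xi_k$ of $\mathbf x^k$ satisfies

$$\xi_0=0,\qquad\xi_{k+1}=(2-\nu-\tilde\nu)\xi_k-(1-\nu)\xi_{k-1}.$$

By induction, $\xi_k^2-\xi_{k-1}\xi_{k+1}=(1-\nu)^{k-1}\xi_1^2$. Taking $k=K-1$ gives

$$\xi_{K-2}^2+\xi_{K-1}^2+\xi_K^2\ge(1-\mu)^K\xi_1^2.$$

Sum over the basis, and use (18) together with $2(K-2)\ge K$:

$$e^{-\ell^2/8}=e^{-2\mu K}\le(1-\mu)^K\le3N^2\Theta^4e^{-K/T}\le e^{2\ell-K/T}.$$

Thus $t^2/T\le\ell^2/8+2\ell\le\ell^2$, as required.

*Step 5: Case (b).* We may assume $t^2\ge\gamma\ell^2$, since otherwise the claim follows from $T\ge1$.

Because $B\mathbf u\in S^\perp$, the pairs $(\mathbf x^k,\mathbf q^k-B\mathbf u)$ and their differences satisfy (8) with $\mathbf g=\mathbf 0$. Let $E_k$ and $R_k$ be the values of $\mathcal E$ at these pairs and at their differences, respectively. By (9) and $H\preceq\gamma\tilde H$,

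$$R_k\le R_0=\|\mathbf u\|_{A+\tilde H}^2\le1,\qquad E_k-E_{k+1}\le2\gamma R_k\le2\gamma.$$

Since $\|\mathbf u\|_{\tilde H}^2\le\|\mathbf u\|_H^2\le\mu$, (7) gives $E_0=\|B\mathbf u\|_{\tilde H^\dagger}^2\ge1/\mu$.

Take $k=\lfloor1/(4\gamma\mu)\rfloor=\lfloor4t^2/(\gamma\ell^2)\rfloor$. Then $3t^2/(\gamma\ell^2)\le k\le K-1$, and $E_k\ge1/(2\mu)\ge1$.

On the other hand, (17) gives $\mathbf q^k-B\mathbf u=A\mathbf x^k-B\mathbf x^{k+1}$. Using $O\preceq A\preceq B$, (16) and (18), we obtain

$$1\le E_k\le\|\mathbf x^k\|_B^2+\frac{\bar\beta}\lambda\big(\|\mathbf x^k\|_B+\|\mathbf x^{k+1}\|_B\big)^2\le5N^3\Theta^6e^{-2k/T}\le e^{3\ell-2k/T}.$$

Hence $T\ge2k/(3\ell)\ge t^2/(\gamma\ell^3)$. ∎

## References

[1] X. Wu and J. Lu, "A unifying approximate method of multipliers for distributed composite optimization," arXiv:2009.12732.

[2] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

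[3] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "A Bregman splitting scheme for distributed optimization over networks," *IEEE Trans. Autom. Control*, 2018.

[4] N. S. Aybat, Z. Wang, T. Lin, and S. Ma, "Distributed linearized alternating direction method of multipliers for composite convex consensus optimization," *IEEE Trans. Autom. Control*, 2018.

[5] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

[6] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," *IEEE Trans. Autom. Control*, 2017.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[8] J. Lei, H.-F. Chen, and H.-T. Fang, "Primal–dual algorithm for distributed constrained optimization," *Syst. Control Lett.*, 2016.

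[9] A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, "DQM: Decentralized quadratically approximated alternating direction method of multipliers," *IEEE Trans. Signal Process.*, 2016.

[10] A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, "A decentralized second-order method with exact linear convergence rate for consensus optimization," arXiv:1602.00596.

[11] H. Li and Z. Lin, "Revisiting EXTRA for smooth distributed optimization," arXiv:2002.10110.

[12] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[13] Y. Li and M. Yan, "On linear convergence of two decentralized algorithms," arXiv:1906.07225.

[14] Q. Ling, Y. Liu, W. Shi, and Z. Tian, "Weighted ADMM for fast decentralized network optimization," *IEEE Trans. Signal Process.*, 2016.

[15] G. França and J. Bento, "Distributed optimization, averaging via ADMM, and network topology," *Proc. IEEE*, 2020.

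[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[17] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, 2023.

[18] G. Zhang, W. B. Kleijn, and R. Heusdens, "On relationship between primal-dual method of multipliers and Kalman filter," arXiv:1708.06881.

[19] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *Probab. Theory Related Fields*, 2024.

[20] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, 2015.

[21] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. ICML*, 2017.

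[22] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, 1985.

[23] T. K. Caughey and M. E. J. O'Kelly, "Classical normal modes in damped linear dynamic systems," *J. Appl. Mech.*, 1965.

[24] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
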